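# The Minimax Regret of Learning from a Learning User

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system that only sees which of two items a user picks gets unreliable feedback while that user is still discovering her own taste. Yao et al. (2022) described such a user by an error scale $c$ and a convergence parameter $\gamma\in[0,\frac12)$, and obtained regret $\tilde O(cd^2T^{1/2+\gamma})$ on curved item sets in $\mathbb R^d$. We show that the minimax regret of their problem has order
$$\min\Big\{T,\ \big(c^2d^2T/\kappa\big)^{\frac1{2-2\gamma}}\Big\},\qquad \kappa=\min\{d,\log_2T\}.$$
On the unit ball, our upper and lower bounds differ by a factor depending only on $\gamma$. If the user fixes her exploration coefficients before seeing the recommended pair, as LinUCB does, a randomized system achieves $(c^2dT)^{1/(2-2\gamma)}$ after a polynomial burn-in, which is again optimal. We also remove the curvature assumption and determine the optimal rates without it.

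## 1 Introduction

A recommender system (the *system*) learns from the choices of its users. When the catalogue is large, a user can judge an item only if she has consumed similar ones. The accuracy of the feedback therefore depends on what the system recommended earlier.

Yao et al. (2022) formalized this interaction as a linear dueling bandit with a $(c,\gamma)$-rational user. Their algorithm, RAES, has regret $\tilde O(cd^2T^{1/2+\gamma})$ on curved item sets, and their lower bound is $\Omega(d\sqrt T)$. They suggested that the factor $d^2$ is inherent to binary feedback with non-stochastic errors, and asked for the best possible regret at each $\gamma$. Cheng et al. (2025) later proved a lower bound in a related model and concluded that the dependence of RAES on $T$ is tight.

Our contributions are new algorithms and matching lower bounds in the original model. The answer depends on the curvature of the item set. It also depends on whether the user is *committed*, meaning that she fixes her exploration coefficients before seeing the current pair.

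| Item sets | RAES | Minimax, all users | Minimax, committed users |
|---|---|---|---|
| Curved | $\tilde O(cd^2T^{\frac12+\gamma})$ | $\Theta\big((c^2d^2T/\kappa)^{\frac1{2-2\gamma}}\big)$ | $\Theta\big((c^2dT)^{\frac1{2-2\gamma}}\big)$ |
| Not necessarily curved | not covered | $\Theta\big(cd\,T^{\frac12+\gamma}/\sqrt\kappa\big)$ | $\Theta\big(c\sqrt d\,T^{\frac12+\gamma}\big)$ |

All rates are capped at $T$, and $\gamma$ and the geometric constants of the item set are held fixed. The rates for all users hold for every $c\ge1$ and $d,T\ge2$. The rates for committed users hold once $T$ exceeds a polynomial in $c$ and $d$.

Since $\frac1{2-2\gamma}<\frac12+\gamma$ for $0<\gamma<\frac12$, the RAES bound is suboptimal in both $d$ and $T$. For a LinUCB user, the leading term falls from $\tilde O(d^{5/2}\sqrt T)$ to $\tilde O(d\sqrt T)$, the usual rate for linear bandits with observed rewards.

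## 2 Related Work

The closest work is Yao et al. (2022). We use their model and their idea of exposing the user to all directions before relying on her answers. Retuning the exploration length in their analysis already gives $\tilde O((c^2d^4T)^{1/(2-2\gamma)})$. Their paper does not state this, but the calculation appears in commented-out lines of its arXiv source. We therefore do not claim that exponent as a new upper bound. We prove that it is optimal, and we replace $d^4$ by the optimal $d^2/\kappa$, or by $d$ for committed users.

A second direction is dueling bandits (Yue and Joachims, 2009) with corrupted feedback (Di et al., 2024; Cheng et al., 2025). For corruptions of size $t^{\gamma-1/2}$, Cheng et al. state a lower bound of $\Omega(dT^{1/2+\gamma})$ for linear utilities. Their feedback passes through a stochastic link function, and their corruptions are not tied to the consumed items. Theorem 1 shows that this bound does not transfer to the setting of RAES. Theorem 3 confirms its exponent for learning users once curvature is dropped.

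A third direction is recovering a vector from queries. Chen et al. (2017) find a normal direction through two-dimensional searches, and Scheinberg and Xiong (2026) find it by building its orthogonal complement; see also Tao et al. (2024). Algorithm 1 is a block version of these schemes. A factor $\sqrt{d/\log(\text{number of queries})}$ is familiar from misspecified linear bandits (Du et al., 2020; Lattimore et al., 2020). Filmus et al. (2026) use nets to reconstruct a point from adversarially perturbed linear measurements, and show that exponentially many are needed. The error level is fixed in those problems, whereas our system can lower it in directions of its choice.

We also use explore-then-commit on curved sets (Rusmevichientong and Tsitsiklis, 2010), phased elimination (Lattimore et al., 2020), the exchange argument for optimal designs (Fedorov, 1972), spherical gradient estimates (Flaxman et al., 2005), and dithering (Gray and Stockham, 1993).

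## 3 The Problem of System-User Learning

We recall the model of Yao et al. (2022). Let $d,T\ge2$, let $\mathcal A\subset\mathbb R^d$ be the set of items (*arms*), and let $\theta_*$ be an unknown unit vector. In round $t$ the system recommends $(a_{0,t},a_{1,t})\in\mathcal A^2$. The user picks one arm $a_t$ and privately receives a reward $r_t$ with mean $\theta_*^\top a_t$. The system sees only her choice. Its regret is
$$R_T=\sum_{t=1}^T\theta_*^\top(2a_*-a_{0,t}-a_{1,t}),\qquad a_*\in\arg\max_{a\in\mathcal A}\theta_*^\top a .$$

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_V^2=x^\top Vx$, and $\mathbb B(r)$ for the centered ball of radius $r$. Both assumptions below are made by Yao et al.; the first is part of their density condition.

**Assumption 1 (Interior).** $\mathcal A$ is compact and $\mathbb B(D_0)\subseteq\mathcal A\subseteq\mathbb B(1)$ for some $D_0>0$.

**Assumption 2 (Curvature).** The best arm $a(x)=\arg\max_{a\in\mathcal A}x^\top a$ satisfies $\|a(x)-a(y)\|\le L\|x-y\|$ for all unit vectors $x,y$.

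### 3.1 The User Model

Let $V_t=V_0+\sum_{i<t}a_ia_i^\top$, where $V_0\succ0$.

**Definition 1.** A user is *$(c,\gamma)$-rational* if she follows two rules.

1. (Estimation Rule) She computes an estimate $\theta_t$ from her history. For every $t$ and $\delta\in(0,1)$, we have $\|\theta_t-\theta_*\|_{V_t}\le ct^\gamma g(\delta)$ with probability at least $1-\delta$.
2. (Decision Rule) She picks an arm maximizing the index $\theta_t^\top a_{i,t}+\beta_t^{(i)}\|a_{i,t}\|_{V_t^{-1}}$. The coefficients $\beta_t^{(i)}\in[-ct^\gamma,ct^\gamma]$ are arbitrary.

She is *committed* if $\beta_t^{(0)},\beta_t^{(1)}$ are determined before the pair of round $t$ is drawn. They may still depend on the past and on $\theta_*$.

Myopic users, LinUCB users, and users with any fixed coefficient sequences are committed. The distinction matters only for randomized systems.

The outer radius $1$ is a choice of units, and we take $c\ge1$, enlarging $c$ if necessary. The system knows $T,c,\gamma,g$ and $\mathcal A$, but nothing about $V_0$. Put
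$$\bar c=c\big(1+g(\delta/T)\big),\qquad \kappa=\min\{d,\log_2T\}.$$
By a union bound, the following event $\mathcal E$ has probability at least $1-\delta$:
$$\|\theta_t-\theta_*\|_{V_t}+\max_i|\beta_t^{(i)}|\le\bar c\,t^\gamma\quad\text{for all }t\le T. \tag{1}$$
The upper bounds use no other information about the size of the user's errors. Constants hidden in Theorems 1–3 are absolute.

## 4 Optimal System Learning from a Learning User

### 4.1 Preliminaries on Comparison Queries

Suppose the arms consumed so far satisfy $\sum_ia_ia_i^\top\succeq U$ for a known $U\succ0$. Suppose also that the next comparisons take place by round $\tau\le T$. Set
$$\phi=U^{1/2}\theta_*,\qquad\rho=\bar c\,\tau^\gamma .$$
Then $\|\phi\|\le\sqrt T$ and $\rho\ge1$. To *query* $x\ne0$, recommend $(-a,a)$ with $a=D_0U^{1/2}x/\|U^{1/2}x\|$. Record $y=1$ if the user picks $a$, and $y=-1$ otherwise.

**Lemma 1.** On $\mathcal E$, the answer in round $t$ satisfies $y(\phi^\top x+h_t(x))\ge0$ for a $\rho$-Lipschitz function $h_t$ with $h_t(0)=0$. In particular,
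$$y\,\phi^\top x\ge-\rho\|x\|. \tag{2}$$
For a committed user, $h_t$ is determined before $x$ is drawn.

**Lemma 2.** Let $J=\lceil\log_2(\pi\sqrt T)\rceil+1$. Under (2), bisection with $J$ queries finds, in any given two-dimensional subspace, a unit vector $x$ with $|\phi^\top x|\le2\rho$.

### 4.2 Warm-up: Learning from a Prepared User

We first estimate the direction of $\phi$ for a given $U$.

**Technical Highlight I: Trading Queries for Dimension.** Searching one plane at a time incurs $d-1$ orthogonal errors of size $O(\rho)$. We instead treat $k$ dimensions together. This takes exponentially many queries in $k$, but the whole block contributes a single error of size $O(\rho)$. Preparing the user takes polynomially many rounds in $T$ anyway, so we can afford $k$ of order $\log T$.

> **Algorithm 1: Block Search**
>
> **Input:** block size $1\le k\le d-1$. Let $b=\lceil(d-1)/k\rceil$.
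>
> 1. Split $e_2,\dots,e_d$ into $b$ nonempty groups of size at most $k$. Set $w_0=e_1$.
> 2. For $j=1,\dots,b$:
>    - Let $E_j$ be the span of $w_{j-1}$ and group $j$. Take a $\frac14$-net $\mathcal N$ of its unit sphere with $|\mathcal N|\le9^{k+1}$.
>    - For each linearly independent pair $\{p,q\}\subseteq\mathcal N$, apply Lemma 2 in $\operatorname{span}(p,q)$ to obtain $x_{pq}$.
>    - Minimize $f(w)=\max_{p,q}|x_{pq}^\top w|$ over $\{w\in E_j:\max_{p\in\mathcal N}p^\top w\ge1\}$. Normalize the minimizer to obtain $w_j$.
> 3. Query $w_b$ and output $w=yw_b$.

The net exists by the usual volume bound. The minimization amounts to one linear program per net point.

**Lemma 3.** Algorithm 1 makes at most $81^{k+1}bJ$ queries. Under (2), its output satisfies $\|\phi-\sigma w\|\le6\sqrt b\,\rho$, where $\sigma=\max\{\phi^\top w,0\}$.

**Technical Highlight II: Averaging over a Committed User.** The queries at which a committed user is indifferent form a surface fixed before the query is drawn. This surface is a small Lipschitz perturbation of the hyperplane $\phi^\perp$. A random offset turns one answer into an unbiased measurement of its height. Averaging over directions then recovers the hyperplane with a bias independent of $d$, even though the surface changes every round.

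> **Algorithm 2: Dithered Search**
>
> 1. Run Algorithm 1 with $k=1$ to obtain $w$.
> 2. Set $\Delta=6\sqrt d\,\rho$, $Z=2\Delta\|U^{-1/2}w\|$, and $M=\lceil d^3\log(2T/\delta)\rceil$.
> 3. For $i=1,\dots,M$, independently draw $\xi_i$ uniformly from the unit sphere of $w^\perp$ and $z_i$ uniformly from $[-Z,Z]$. Query $\xi_i+z_iw$ and set $G_i=(d-1)Zy_i\xi_i$.
> 4. Output $w'=w+\frac1M\sum_iG_i$.

**Lemma 4.** Suppose the user is committed and $U\succeq324d\rho^2I$. On $\mathcal E$, outside an event of probability $\delta/T$, we have $\|\phi-\sigma w'\|\le47\rho$ for some $\sigma>0$.

Lemmas 1–4 are proved in Appendix A. For either search, apply $U^{-1/2}$ to the output and normalize, obtaining a unit vector $\hat\theta$. If $U\succeq\Gamma^2\rho^2I$, the search takes at most $N$ rounds and gives
$$\|\theta_*-s\hat\theta\|_U\le K\rho\quad\text{for some }s\ge0, \tag{3}$$
with the following parameters.

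| Search | $K$ | $\Gamma$ | $N$ |
|---|---|---|---|
| Block | $6\sqrt b$ | $0$ | $81^{k+1}bJ$ |
| Dithered | $47$ | $18\sqrt d$ | $81^2dJ+M$ |

In both cases $N\ge d$. When Block Search is used on its own, we take
$$k=\max\big\{1,\min\{d-1,\lfloor\tfrac14\log_{81}T\rfloor\}\big\}=\Theta(\kappa).$$
Since $81^k\le81T^{1/4}$ and $b\le d$, this choice gives
$$K^2=O(d/\kappa),\qquad N\log_2T=O(bT^{1/4}\log^2T)=O(K\sqrt{dT}). \tag{4}$$

### 4.3 Regret Minimization with a Learning User

To *prepare* the user for $n$ rounds, where $d$ divides $n$, recommend $(-D_0e_j,D_0e_j)$ while cycling through $j=1,\dots,d$. Whatever she picks, this adds $(D_0^2n/d)I$ to $V_t$.

> **Algorithm 3: Prepare, Search, Exploit**
>
> **Input:** a search with parameters $(K,\Gamma,N)$.
>
> 1. Let $n$ be the least multiple of $d$ that is at least $\max\{n',n'',N\}$, where
> $$n'=\big(LK^2\bar c^2dT/D_0^2\big)^{\frac1{2-2\gamma}},\qquad n''=\big(2\Gamma^2\bar c^2d/D_0^2\big)^{\frac1{1-2\gamma}}.$$
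> 2. Prepare the user for $n$ rounds.
> 3. Search with $U=(D_0^2n/d)I$ and $\tau=2n$ to obtain $\hat\theta$.
> 4. Recommend $(a(\hat\theta),a(\hat\theta))$ in all remaining rounds.

All algorithms stop when round $T$ ends.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 3 has the following guarantees.

1. With Block Search, for every $(c,\gamma)$-rational user, with probability at least $1-\delta$,
$$R_T=O\bigg(\Big(\frac{L\bar c^2d^2T}{D_0^2\,\kappa}\Big)^{\frac1{2-2\gamma}}\bigg).$$
2. With Dithered Search, for every committed $(c,\gamma)$-rational user, with probability at least $1-2\delta$,
$$R_T=O\bigg(\Big(\frac{L\bar c^2dT}{D_0^2}\Big)^{\frac1{2-2\gamma}}+\Big(\frac{648\,\bar c^2d^2}{D_0^2}\Big)^{\frac1{1-2\gamma}}+d^3\log\frac T\delta\bigg).$$

For logarithmic $g$, the RAES bound has order $\bar cL^{1/2}D_0^{-3/2}d^2T^{1/2+\gamma}$. If $R$ denotes the expression in part 1, the ratio of $R$ to that bound is $\frac{\sqrt{D_0}}{d\sqrt\kappa}(R/T)^\gamma$. Part 1 also tolerates discretized arm sets; see Appendix B.

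As an example, consider a LinUCB user with $V_0=I$ and $1$-sub-Gaussian reward noise. With probability $1-\delta$, for all $t\le T$,
$$\|\theta_t-\theta_*\|_{V_t}\le1+\sqrt{2\log(1/\delta)+d\log(1+T/d)}$$
(Abbasi-Yadkori et al., 2011, Theorem 2). So (1) holds with $\gamma=0$ and $\bar c=O(\sqrt{d\log(T/\delta)})$. On the unit ball, part 2 gives
$$R_T=O\big(d\sqrt{T\log(T/\delta)}+d^3\log(T/\delta)\big).$$

**Removing curvature.** Without Assumption 2, an estimation error $\epsilon$ can cost $\epsilon$ per round instead of $\epsilon^2$. The system must then keep improving the user's estimate while recommending nearly optimal arms.

> **Algorithm 4: Prepare, Search, Eliminate**
>
> 1. Set $\rho=\bar cT^\gamma$, $\lambda=\max\{\Gamma,2K\}^2\rho^2$, and $\mathcal A_1=\mathcal A$. Prepare the user for $n_0=d\lceil\lambda/D_0^2\rceil$ rounds.
> 2. For $\ell=1,2,\dots$, with $n_\ell=2^\ell d$ and $\epsilon_\ell=K\rho\sqrt{2d/n_\ell}$:
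>    - Choose $x_1,\dots,x_{n_\ell}\in\mathcal A_\ell$, allowing repetition, to maximize the determinant of $U_\ell=\lambda I+\sum_ix_ix_i^\top$. Recommend $(x_i,x_i)$ for each $i$.
>    - Search with $U=U_\ell$ and $\tau=T$ to obtain $\hat\theta_\ell$.
>    - Set $\mathcal A_{\ell+1}=\{a\in\mathcal A_\ell:\max_{a'\in\mathcal A_\ell}\hat\theta_\ell^\top(a'-a)\le4\epsilon_\ell\}$.

**Theorem 2.** Under Assumption 1 alone, Algorithm 4 has the following guarantees.

1. With Block Search, for every $(c,\gamma)$-rational user, with probability at least $1-\delta$,
$$R_T=O\Big(\frac{\bar c\,d\,T^{1/2+\gamma}}{D_0\sqrt\kappa}\Big).$$
2. With Dithered Search, for every committed $(c,\gamma)$-rational user, with probability at least $1-2\delta$,
$$R_T=O\Big(\bar c\sqrt d\,T^{1/2+\gamma}+\frac{\bar c^2d^2T^{2\gamma}}{D_0^2}+d^3\log^2\frac T\delta\Big).$$

The set $\mathcal A$ need not be convex. We make no claim about the running time of Algorithm 4. Theorems 1 and 2 are proved in Appendix B.

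### 4.4 Matching Regret Lower Bounds

Let $a^\perp$ be the projection of $a$ onto $e_1^\perp$. The unit ball satisfies both assumptions with $D_0=L=1$. The cylinder
$$\mathcal C=\{a:|e_1^\top a|\le\tfrac12,\ \|a^\perp\|\le\tfrac12\}$$
satisfies Assumption 1 with $D_0=\frac12$.

**Theorem 3.** Let $c\ge1$, $\gamma\in[0,\frac12)$, $d,T\ge2$, and $m\in\{1,d/\kappa\}$. For each of these two arm sets and every possibly randomized system, there are a unit vector $\theta_*$ and a $(c,\gamma)$-rational user with $g\equiv1$ such that
$$\mathbb E R_T=\Omega\Big((1-2\gamma)\min\big\{T,(c^2dmT)^{\frac1{2-2\gamma}}\big\}\Big)\quad\text{on }\mathbb B(1),$$
$$\mathbb E R_T=\Omega\Big((1-2\gamma)\min\big\{T,c\sqrt{dm}\,T^{\frac12+\gamma}\big\}\Big)\quad\text{on }\mathcal C.$$
For $m=1$, the user can be taken myopic, and hence committed. For $m=d/\kappa$ and a deterministic system, her coefficients can be taken to be fixed sequences.

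Taking $g\equiv1$ and $\delta=1/T$ in Theorems 1 and 2, and using $R_T\le4T$, gives the table in Section 1. The last sentence of Theorem 3 shows that the better rates for committed users require randomization.

**Technical Highlight III: Revealing Few Directions.** The user cannot hide $\theta_*$ in every direction, because the system can force her to become accurate in any direction it likes. For $m=d/\kappa$, our user reveals a component of $\theta_*$ only when her error allowance becomes too small to hide it. A determinant inequality shows that forcing her to reveal a constant fraction of the dimensions already costs the claimed regret.

Like RAES, Algorithm 3 uses the horizon. Knowing it is necessary for beating the exponent $\frac12+\gamma$.

**Proposition 1.** Fix $c,d,\gamma$ and $\alpha<\frac12+\gamma$. No system that is independent of $T$ has worst-case expected regret $O(T^\alpha)$ on $\mathbb B(1)$, even against committed users.

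Both results are proved in Appendix C.

## 5 Conclusion

We determined how the optimal regret against a learning user depends on her error scale, the dimension and the horizon. With curvature and a known horizon, the exponent of $T$ is $\frac1{2-2\gamma}$. If either is missing, it cannot be below $\frac12+\gamma$. The optimal burn-in for committed users and the optimal dependence on $L$ and $D_0$ remain open.

## Appendix A. Omitted Proofs in Sections 4.1 and 4.2

**Proof of Lemma 1.** The index of $a$ minus the index of $-a$ is a positive multiple of $\phi^\top x+h_t(x)$, where
$$h_t(x)=(\theta_t-\theta_*)^\top U^{1/2}x+\tfrac12\big(\beta_t^{(1)}-\beta_t^{(0)}\big)\|U^{1/2}x\|_{V_t^{-1}}.$$
Since $U\preceq V_t$, we have $\|U^{1/2}x\|_{V_t^{-1}}\le\|x\|$ for all $x$. By Cauchy–Schwarz, the triangle inequality and (1), $h_t$ is $\rho$-Lipschitz. For a committed user, all parameters of $h_t$ are fixed before the query. ∎

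**Proof of Lemma 2.** Query a unit vector $x$ in the subspace and put $x^\pm=\pm yx$. By (2),
$$\phi^\top x^+\ge-\rho,\qquad\phi^\top x^-\le\rho.$$
Take a half circle joining $x^+$ and $x^-$. Repeatedly query the midpoint of the current arc. Let it replace $x^+$ if the answer is $1$, and $x^-$ otherwise. Both inequalities are preserved.

After $J-1$ halvings, $\|x^+-x^-\|\le T^{-1/2}$. Since $\|\phi\|\le\sqrt T$, we get $-\rho\le\phi^\top x^+\le\rho+1\le2\rho$. Return $x^+$. ∎

**Proof of Lemma 3.** The number of queries is at most $b\binom{9^{k+1}}2J+1\le81^{k+1}bJ$. Let $F_j=E_j\cap w_j^\perp$, and write $P_F$ for orthogonal projection onto $F$.

*Claim: $\|P_{F_j}\phi\|\le5\rho$.* Let $\psi=P_{E_j}\phi$, which we may assume is nonzero. Put $u=\psi/\|\psi\|$ and $\eta=2\rho/\|\psi\|$. Lemma 2 gives $f(u)\le\eta$. Write
$$w_j=u\cos\alpha+v\sin\alpha,$$
where $\alpha\in[0,\pi]$ and $v\in E_j$ is a unit vector orthogonal to $u$. Then $\|P_{F_j}\phi\|=\|\psi\|\sin\alpha$.

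Choose $p,q\in\mathcal N$ within $\frac14$ of $u,v$ respectively. Since $p^\top u\ge\frac{31}{32}$, the point $\frac{32}{31}u$ is feasible for the minimization. Every feasible point has norm at least $1$, so $f(w_j)\le\frac{32}{31}\eta$.

For all real $A,B$,
$$\|(Ap+Bq)-(Au+Bv)\|\le\frac{|A|+|B|}4\le\frac{\|Au+Bv\|}{\sqrt8}.$$
Thus $p,q$ are independent, and the angle between $x=x_{pq}$ and $\operatorname{span}(u,v)$ has sine at most $1/\sqrt8$. Equivalently, $(u^\top x)^2+(v^\top x)^2\ge\frac78$. On the other hand,
$$|u^\top x|\sin\alpha\le\eta,\qquad|v^\top x|\sin\alpha\le|w_j^\top x|+|u^\top x|\le\tfrac{63}{31}\eta .$$
Hence $\sin^2\alpha\le\frac87\big(1+(\frac{63}{31})^2\big)\eta^2\le(\frac52\eta)^2$, proving the claim.

By induction on $j$, the span of $e_1$ and the first $j$ groups is the orthogonal sum $F_1\oplus\dots\oplus F_j\oplus\mathbb Rw_j$. Therefore $\|\phi-(\phi^\top w)w\|\le5\sqrt b\,\rho$. The last query ensures $\phi^\top w\ge-\rho$, so replacing $\phi^\top w$ by $\sigma$ adds at most $\rho$. ∎

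**Proof of Lemma 4.**

*Step 1: the initial estimate.* Lemma 3 gives $\|\phi-\sigma w\|\le\Delta$. Since $U\succeq9\Delta^2I$, we have $\|\phi\|\ge3\Delta$, so $\sigma\ge2\Delta$. In particular $\sigma=\phi^\top w$, and $\psi=\phi-\sigma w$ lies in $w^\perp$.

Also $\|\theta_*-\sigma U^{-1/2}w\|\le\frac13$, so $\sigma\|U^{-1/2}w\|\in[\frac23,\frac43]$. Thus
$$\tfrac43\Delta\le\sigma Z\le\tfrac83\Delta. \tag{5}$$

*Step 2: the bias.* Let query $i$ occur in round $t$. Let $\mathbb E_i$ denote expectation given everything determined before $(\xi_i,z_i)$ is drawn, including $h_t$. Suppose (1) has held through round $t$, which is decided by this conditioning.

For $\xi\in w^\perp$, consider the function
$$z\mapsto\psi^\top\xi+\sigma z+h_t(\xi+zw).$$
It increases at rate at least $\sigma-\rho$, and its value is $(\Delta+\rho)$-Lipschitz in $\xi$. So it has a unique root $\zeta(\xi)$, with $\zeta(0)=0$. Since $\rho\le\Delta/8$, the Lipschitz constant of $\zeta$ is at most
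$$\frac{\Delta+\rho}{\sigma-\rho}\le\frac{6\Delta}{5\sigma}\le\min\{1,Z\}.$$

In particular $|\zeta(\xi_i)|\le Z$. By Lemma 1, $y_i=\operatorname{sign}(z_i-\zeta(\xi_i))$ almost surely, so $\mathbb E_i[y_i\mid\xi_i]=-\zeta(\xi_i)/Z$.

The root equation reads $-\sigma\zeta(\xi)=\psi^\top\xi+\chi(\xi)$, where $\chi(\xi)=h_t(\xi+\zeta(\xi)w)$ is $\sqrt2\rho$-Lipschitz. For $\xi$ uniform on the unit sphere of $w^\perp$, we have $(d-1)\mathbb E\xi\xi^\top=P_{w^\perp}$. Consequently,
$$\sigma\mathbb E_iG_i=\psi+(d-1)\mathbb E_\xi[\chi(\xi)\xi].$$
For a unit $v\in w^\perp$, the reflection $\xi'=\xi-2(v^\top\xi)v$ has the same law as $\xi$. Hence
$$\mathbb E_\xi[\chi(\xi)v^\top\xi]=\tfrac12\mathbb E_\xi[(\chi(\xi)-\chi(\xi'))v^\top\xi]\le\sqrt2\rho\,\mathbb E_\xi(v^\top\xi)^2=\frac{\sqrt2\rho}{d-1}.$$
This proves $\|\sigma\mathbb E_iG_i-\psi\|\le\sqrt2\rho$.

*Step 3: the fluctuations.* If $X_1,\dots,X_M$ are martingale differences in a Hilbert space with $\|X_i\|\le A$, then
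$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge r\Big)\le2e^{-r^2/(2MA^2)}$$
(Pinelis, 1994, Theorem 3.5). Apply this to $X_i=G_i-\mathbb E_iG_i$ with $A=2dZ$, a bound that holds whether or not $\mathcal E$ occurs. With probability at least $1-\delta/T$, we get $\|\frac1M\sum_iX_i\|\le2\sqrt2Z/\sqrt d$.

On the intersection of this event with $\mathcal E$, Step 2 and (5) give
$$\|\phi-\sigma w'\|\le\sqrt2\rho+\frac{2\sqrt2}{\sqrt d}\cdot\frac83\Delta=33\sqrt2\,\rho\le47\rho.\qquad∎$$

## Appendix B. Omitted Proofs in Section 4.3

Every round has regret at most $4$, and a pair $(-a,a)$ has regret at most $2$. We work on the event that $\mathcal E$ holds and every completed search satisfies (3). There are at most $T$ searches, so Lemmas 3 and 4 give the stated probabilities.

**Proof of Theorem 1.** We show that $R_T\le20n$. This is immediate if $2n>T$, so assume $2n\le T$. With $\lambda=D_0^2n/d$ and $\rho=\bar c(2n)^\gamma$,
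$$\frac{\rho^2}\lambda\le\frac{2\bar c^2d}{D_0^2n^{1-2\gamma}}.$$
Thus $n\ge n''$ ensures $\lambda\ge\Gamma^2\rho^2$. Since $n\ge N$, the search ends by round $2n$. Preparation and search cost at most $4n$.

By (3), $|s-1|\le\|\theta_*-s\hat\theta\|\le K\rho/\sqrt\lambda$, so $\|\theta_*-\hat\theta\|\le2K\rho/\sqrt\lambda$. As in Rusmevichientong and Tsitsiklis (2010), optimality of $a(\hat\theta)$ and Assumption 2 give
$$\theta_*^\top(a_*-a(\hat\theta))\le(\theta_*-\hat\theta)^\top(a_*-a(\hat\theta))\le L\|\theta_*-\hat\theta\|^2.$$
The remaining rounds therefore cost at most
$$\frac{8TLK^2\rho^2}\lambda\le\frac{16(n')^{2-2\gamma}}{n^{1-2\gamma}}\le16n .$$
Since $N\ge d$, we conclude that $R_T\le20n\le40\max\{n',n'',N\}$. Substituting the parameters of Dithered Search proves part 2.

For part 1, we have $n''=0$. For any unit $x$,
$$2D_0\le x^\top(a(x)-a(-x))\le2L,$$
so $L/D_0^2\ge1$ and $n'\ge K\sqrt{dT}$. Now (4) gives $N=O(n')$ and the stated bound. ∎

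**Remark (Discretized arms).** Suppose only an $\epsilon_0$-dense subset of $\mathcal A$ can be recommended, with $\epsilon_0\le D_0/(2\sqrt d)$. Round every arm to that subset. Each preparation cycle consumes the columns of a matrix with least singular value at least $D_0-\sqrt d\,\epsilon_0\ge D_0/2$. We may therefore take $U=\lambda'I$ with $\lambda'=\lambda/4$.

A rounded query arm has norm at most $2D_0$. Its index is thus within $\epsilon_0+2D_0\rho/\sqrt{\lambda'}$ of the utility of the unrounded arm. So (2) holds with $\rho$ replaced by $2\rho+\sqrt{\lambda'}\epsilon_0/D_0$. Lemma 3 needs only (2), and part 1 persists with an additional term $O(T\epsilon_0+TLd\epsilon_0^2/D_0^2)$.

**Proof of Theorem 2.** Preparation and the recommendations of phase $\ell$ ensure $\sum_ia_ia_i^\top\succeq U_\ell\succeq\Gamma^2\rho^2I$, as the search requires.

*Claim 1: $\|a\|_{U_\ell^{-1}}^2\le2d/n_\ell$ for all $a\in\mathcal A_\ell$.* Since $\sum_i\|x_i\|_{U_\ell^{-1}}^2\le d$, some $i$ has $\eta:=\|x_i\|_{U_\ell^{-1}}^2\le d/n_\ell\le\frac12$. Let $U'=U_\ell-x_ix_i^\top$. The determinant
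$$\det(U'+aa^\top)=\det(U')\big(1+\|a\|_{U'^{-1}}^2\big)$$
is maximized over $\mathcal A_\ell$ at $a=x_i$. By the Sherman–Morrison formula,
$$\|a\|_{U_\ell^{-1}}^2\le\|a\|_{U'^{-1}}^2\le\|x_i\|_{U'^{-1}}^2=\frac\eta{1-\eta}\le\frac{2d}{n_\ell}.$$

*Claim 2: $a_*\in\mathcal A_{\ell+1}$, and $\theta_*^\top(a_*-a)\le8\epsilon_\ell$ on $\mathcal A_{\ell+1}$.* Assume inductively that $a_*\in\mathcal A_\ell$. In (3), we have $|s-1|\le K\rho/\sqrt\lambda\le\frac12$. Claim 1 gives $|(\theta_*-s\hat\theta_\ell)^\top a|\le\epsilon_\ell$ on $\mathcal A_\ell$.

For $a'\in\mathcal A_\ell$, it follows that $\hat\theta_\ell^\top(a'-a_*)\le2\epsilon_\ell/s\le4\epsilon_\ell$. So $a_*$ survives. Every survivor $a$ satisfies $\theta_*^\top(a_*-a)\le2\epsilon_\ell+4s\epsilon_\ell\le8\epsilon_\ell$.

By Claim 2, the pairs $(x_i,x_i)$ in phase $\ell\ge2$ cost at most $16\epsilon_{\ell-1}n_\ell=32K\rho\sqrt{dn_\ell}$. Such a phase starts only if $n_\ell\le2T$, so these costs sum to $O(K\rho\sqrt{dT})$. The pairs in phase 1 cost at most $8d$, and at most $\log_2T$ searches start. Therefore
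$$R_T=O\big(\min\{T,n_0\}+K\rho\sqrt{dT}+N\log_2T\big).$$

For Block Search, $\min\{T,n_0\}\le\sqrt{Tn_0}=O(K\rho\sqrt{dT}/D_0)$, and (4) gives part 1. For Dithered Search, $n_0=O(d^2\rho^2/D_0^2)$, which gives part 2. ∎

## Appendix C. Omitted Proofs in Section 4.4

### C.1 Common Setup

Let $\mu=1-2\gamma$, $p=d-1$, and $\alpha_0=10^{-4}$. Choose an exploration budget $H$, a perturbation size $\epsilon$, and a target regret $B$ as follows.

| Arm set | $H$ | $\epsilon^2$ | $B$ |
|---|---|---|---|
| $\mathbb B(1)$ | $\min\{T,(c^2dmT)^{1/(1+\mu)}\}$ | $\alpha_0\mu H/T$ | $T\epsilon^2$ |
| $\mathcal C$ | $T$ | $\alpha_0\mu\min\{1,c^2dm/T^\mu\}$ | $T\epsilon$ |

It suffices to prove $\mathbb ER_T\ge B/32$. Put $\Phi=2H^\mu/\mu$. In both cases,
$$H\ge1,\qquad\epsilon^2\le\alpha_0,\qquad\epsilon^2\Phi/p\le4\alpha_0c^2m. \tag{6}$$
For a unit $v\in e_1^\perp$, let $\theta(v)=\sqrt{1-\epsilon^2}\,e_1+\epsilon v$.

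Rewards are noiseless, and $V_0=\lambda_0I$ with $\lambda_0=1/(16d)$. The user's minimum-norm least-squares estimate $\theta_t^{\rm LS}$ is then the projection of $\theta_*$ onto the span of her consumed arms. Hence
$$\|\theta_t^{\rm LS}-\theta_*\|_{V_t}\le\sqrt{\lambda_0}\le\tfrac14. \tag{7}$$

Define $Q_t=\sum_{i\le t}\|a_i^\perp\|^2$, and define the following operator on $e_1^\perp$:
$$W_t=\lambda_0I+\sum_{i<t}i^{-2\gamma}a_i^\perp(a_i^\perp)^\top.$$
The sequence $W_t$ is nondecreasing, and $\|x\|_{V_t}\le t^\gamma\|x\|_{W_t}$ for $x\in e_1^\perp$. By duality,
$$\|a^\perp\|_{W_t^{-1}}=\sup_{0\ne x\in e_1^\perp}\frac{x^\top a}{\|x\|_{W_t}}\le t^\gamma\|a\|_{V_t^{-1}}. \tag{8}$$
Since $Q_i\le i$, we have $i^{-2\gamma}(Q_i-Q_{i-1})\le\int_{Q_{i-1}}^{Q_i}u^{-2\gamma}du$. Summing gives $\operatorname{tr}W_t\le\frac1{16}+Q_{t-1}^\mu/\mu$. Thus
$$Q_{t-1}\le H\quad\Longrightarrow\quad\operatorname{tr}W_t\le\Phi. \tag{9}$$

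**Lemma 5.** Let $\bar a$ be the average of all $2T$ recommended arms.

1. If $\|\theta_*^\perp\|\le\epsilon$ and $Q_T>H$, then $R_T\ge B$.
2. Let $\theta_*=\theta(v)$, and let $v=v'+v''$ be an orthogonal decomposition in $e_1^\perp$. If $\|v''\|^2\ge\frac12$ and $\bar a^\top v''\le0$, then $R_T\ge B/4$.

**Proof.** *Claim 1.* The condition $Q_T>H$ cannot hold on the cylinder. On the ball,
$$\|a^\perp\|^2\le2\|a-\theta_*\|^2+2\epsilon^2\le4(1-\theta_*^\top a)+2\epsilon^2.$$
Summing over consumed arms gives $H<4R_T+2\alpha_0H$. So $R_T\ge H/8\ge B$.

*Claim 2.* We have $R_T=2T\theta_*^\top(a_*-\bar a)$. On the ball,
$$\theta_*^\top\bar a\le\|\theta_*-\epsilon v''\|\le\sqrt{1-\epsilon^2/2}\le1-\epsilon^2/4,$$
so $R_T\ge B/2$. On the cylinder, $\theta_*^\top(a_*-\bar a)\ge\frac\epsilon2(1-\|v'\|)\ge\epsilon/8$, so $R_T\ge B/4$. ∎

### C.2 Proof of Theorem 3 for $m=1$

*The user.* She sets both coefficients to zero and breaks ties in favor of $a_{0,t}$. In round $t$, she checks whether some $s\in[\frac12,1]$ satisfies
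$$\sum_{i<t}(r_i-s\,e_1^\top a_i)^2\le c^2t^{2\gamma}/2. \tag{10}$$
If so, she uses $\theta_t=se_1$ for the largest such $s$. Otherwise she uses $\theta_t^{\rm LS}$.

In the first case, $\|\theta_t-\theta_*\|_{V_t}^2\le4\lambda_0+c^2t^{2\gamma}/2\le c^2t^{2\gamma}$. In the second, (7) applies. This one estimation algorithm therefore satisfies the Estimation Rule surely, for every unit $\theta_*$.

*The reference run.* Let $\theta_*=e_1$. Then (10) always holds, and the user always picks the arm with the larger first coordinate. If $\mathbb P(Q_T>H)\ge\frac12$, Lemma 5 finishes the proof.

Otherwise, write $W=W_{T+1}$ for this run. By (9), the operator $\mathbb E[W\mathbf 1\{Q_T\le H\}]$ has trace at most $\Phi$. It has a unit eigenvector $v\in e_1^\perp$ with eigenvalue at most $\Phi/p$. By (6) and Markov's inequality, the event
$$\mathcal G=\{\epsilon^2v^\top Wv\le c^2/2\}$$
has probability at least $\frac12-8\alpha_0\ge\frac14$.

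*The coupling.* Run the system under $\theta(v)$ and $\theta(-v)$, using the random seed of the reference run. On $\mathcal G$, all three runs have the same recommendations and choices. Indeed, if they agree before round $t$, then $s=\sqrt{1-\epsilon^2}$ satisfies (10) under both alternatives, because
$$\epsilon^2\sum_{i<t}(v^\top a_i)^2\le t^{2\gamma}\epsilon^2v^\top Wv\le c^2t^{2\gamma}/2.$$
The user therefore compares first coordinates again in round $t$.

For one of the two signs, $\mathcal G\cap\{\pm v^\top\bar a\le0\}$ has probability at least $\frac18$. Lemma 5 with $v''=\pm v$ gives $\mathbb ER_T\ge B/32$ under $\theta(\pm v)$. ∎

### C.3 Proof of Theorem 3 for $m=d/\kappa$

Draw $v$ uniformly from the unit sphere of $e_1^\perp$, and let $\theta_*=\theta(v)$. Put $q=\lfloor p/16\rfloor$ and $\Lambda=16\Phi/p$.

*Step 1: an ideal run.* Maintain a subspace $S\subseteq e_1^\perp$, initially $\{0\}$. In round $t$, process the two arms in turn. Call an arm $a$ *exposed* if
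$$\operatorname{dist}(a^\perp,S)^2>\Lambda\|a^\perp\|_{W_t^{-1}}^2.$$
If $a$ is exposed and $\dim S<q$, add $a^\perp$ to $S$. If it is exposed and $\dim S=q$, declare an *overflow* and leave $S$ unchanged. Then, with $z=a^\perp-P_Sa^\perp$, give $a$ the score
$$\theta_*^\top a-\epsilon v^\top z=\sqrt{1-\epsilon^2}\,e_1^\top a+\epsilon(P_Sv)^\top a.$$
In the ideal run the arm with the larger score is consumed, with ties going to $a_{0,t}$.

*Step 2: three likely events.* Scores depend on $v$ only through $P_Sv$. Each new direction of $S$ is determined by the system's seed and the coordinates of $v$ revealed earlier. By induction, conditional on this information at any stage, $v-P_Sv$ is uniform on a centered sphere of radius at most $1$ in $e_1^\perp\cap S^\perp$. This space has dimension at least $p-q\ge d/4$.

For $\xi$ uniform on the unit sphere of $\mathbb R^r$ and a unit vector $u$, we have $\mathbb P(|u^\top\xi|>\omega)\le2e^{-r\omega^2/2}$ (Ball, 1997, Lemma 2.2). Take
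$$\omega^2=\min\{1,8\log(32T)/d\}\le34/m.$$
Consider the following events in the ideal run.

- (a) All $2T$ arms satisfy $|v^\top z|\le\omega\|z\|$. This is certain if $\omega=1$. Otherwise it fails with probability at most $\frac18$, by a union bound.
- (b) At the end, $\|P_Sv\|^2\le\frac12$. Each added direction contributes at most $1/(p-q)$ in conditional expectation. Thus $\mathbb E\|P_Sv\|^2\le q/(p-q)\le\frac1{15}$, and (b) fails with probability at most $\frac2{15}$.
- (c) At the end, $\bar a^\top(v-P_Sv)\le0$. The vector $\bar a$ is determined by the seed and the revealed coordinates. By symmetry, (c) has probability at least $\frac12$.

All three hold with probability at least $\frac12-\frac18-\frac2{15}>\frac15$.

*Step 3: a rational user follows the ideal run.* The actual user takes $\theta_t=\theta_t^{\rm LS}$. She chooses her coefficients so that each index equals the ideal score, for as long as this is possible within $[-ct^\gamma,ct^\gamma]$. From the first round in which it is impossible, she uses zero coefficients. She breaks ties in favor of $a_{0,t}$. By (7), she is $(c,\gamma)$-rational.

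Suppose (a) holds and no overflow has occurred through round $t$. An arm added to $S$ has $z=0$. Any other arm is not exposed, so (8) gives
$$|\epsilon v^\top z|\le\epsilon\omega\sqrt\Lambda\,t^\gamma\|a\|_{V_t^{-1}}\le\tfrac12ct^\gamma\|a\|_{V_t^{-1}}.$$
Here we used $\epsilon^2\omega^2\Lambda\le34\cdot16\cdot4\,\alpha_0c^2\le c^2/4$, by (6).

By (7), each score is then within $ct^\gamma\|a\|_{V_t^{-1}}$ of $\theta_t^\top a$. So on (a), the actual and ideal runs agree in all rounds before the first overflow.

*Step 4: an overflow is expensive.* Suppose the first overflow occurs in round $t$. Let $x_1,\dots,x_q$ be the added vectors, and let $x_{q+1}$ be the vector causing the overflow. By monotonicity of $W_t$,
$$\operatorname{dist}\big(x_i,\operatorname{span}(x_1,\dots,x_{i-1})\big)^2>\Lambda\|x_i\|_{W_t^{-1}}^2\qquad(1\le i\le q+1).$$
Let $X$ have these vectors as columns. Multiplying the inequalities and applying Hadamard's inequality gives
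$$\det(X^\top X)>\Lambda^{q+1}\prod_i\|x_i\|_{W_t^{-1}}^2\ge\Lambda^{q+1}\det(X^\top W_t^{-1}X).$$
Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $W_t$. Cauchy interlacing, applied to the compression of $W_t^{-1}$ to the column space of $X$, gives
$$\frac{\det(X^\top W_t^{-1}X)}{\det(X^\top X)}\ge\frac1{\nu_1\cdots\nu_{q+1}}.$$
Hence $\nu_1\cdots\nu_{q+1}>\Lambda^{q+1}$. By the AM–GM inequality, $\operatorname{tr}W_t>(q+1)\Lambda\ge\Phi$. Now (9) yields $Q_{t-1}>H$.

*Step 5: conclusion.* Assume (a), (b) and (c). If an overflow occurs, Steps 3 and 4 show that $Q_T>H$ in the actual run, so $R_T\ge B$ by Lemma 5. Otherwise the two runs coincide, and Lemma 5 with $v''=v-P_Sv$ gives $R_T\ge B/4$.

Thus the expected regret, averaged over $v$, is at least $B/20$. Some fixed $v$ attains this bound. If the system is deterministic, the run for that $v$ is deterministic, so the user's coefficients are two fixed sequences. ∎

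### C.4 Proof of Proposition 1

Suppose such a system exists. Increasing $\alpha$ if necessary, assume $2\gamma<\alpha<\frac12+\gamma$. Use the user and reference run of Appendix C.2, neither of which depends on $T$.

In that run, $\|a^\perp\|^2\le2(1-e_1^\top a)$ gives $\mathbb EQ_t\le2\mathbb ER_t=O(t^\alpha)$. Summation by parts then gives $\mathbb E\operatorname{tr}W_{T+1}=O(T^{\alpha-2\gamma})$.

Fix a unit $v\in e_1^\perp$, and let $\epsilon^2$ be a sufficiently small constant times $T^{2\gamma-\alpha}$. By Markov's inequality, $\mathbb P(\mathcal G)\ge\frac14$. The coupling in Appendix C.2 and part 2 of Lemma 5 hold for every $\epsilon\le\frac12$, with $B=T\epsilon^2$. They give worst-case expected regret $\Omega(T^{1+2\gamma-\alpha})$. Since $1+2\gamma-\alpha>\alpha$, this is a contradiction for large $T$. ∎
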